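# Opinion shaping in social networks from a bounded number of observed agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who wants to shift opinion in a social network usually does not know who listens to whom and can follow only a few people. When spending also changes how receptive agents are, her optimization problem is non-convex. We show that if she funds at most $k$ agents, the size of the network is not an obstacle. First, a uniformly random panel of $O(k/\varepsilon^2)$ agents measures the effect of all such interventions simultaneously, to within $\varepsilon$, in every network. The bound does not depend on the number of agents, the number of possible targets or any mixing time, and it is optimal even among adaptive planners. Second, we give a learning scheme that uses only tokens launched by the panel, respects the budget exactly, and comes within $\varepsilon$ of the global optimum. It needs $f(k,\varepsilon)N^{O(1)}$ tokens and operations, where $N$ is the number of spending options, whereas exhaustive search examines on the order of $N^k$ allocations. Neither concavity nor submodularity is assumed. The proofs rest on a multiscale decomposition of harmonic functions and a random clustering of hitting probabilities, both valid for arbitrary absorbing Markov chains.

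## I. Introduction

Campaigns for saving energy or using public transport often rely on imitation. A planner supports a few people and hopes that their neighbors follow. Choosing these people well appears to require the interaction matrix, observations of the whole population, and the solution of a hard optimization problem.

Borkar and Reiffers-Masson [1] study this question for gossip dynamics with an unknown interaction matrix. Their reinforcement learning schemes converge to the optimum when the problem is concave and all agents are observed. Two difficulties remain open in their work. To avoid observing everybody, they replace the total opinion by a sum over the observed agents. They describe this step as heuristic and ask how the observed set should be selected. They also consider a model in which spending changes the probability that an agent listens to the planner. Concavity is then lost, and they turn to simulated annealing, with no bound on its running time.

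This paper resolves both difficulties for campaigns that fund a limited number of agents. The two solutions are linked. Our algorithm enumerates the ways in which a target can influence the panel. This enumeration is affordable because the panel does not grow with the network, even logarithmically.

### A. Organization and Main Results

Section II discusses related works, and Section III defines the model. Section IV proves that $\Theta(k/\varepsilon^2)$ observed agents are necessary and sufficient when the network is unknown (Theorems 1 and 2). If the network is known, $O(k/\varepsilon)$ well-chosen agents suffice to reconstruct the whole opinion profile (Proposition 1).

Section V describes the learning scheme. Section VI proves the main result, Theorem 4, which states that the scheme finds an $\varepsilon$-optimal allocation for the non-convex model. Section VII treats continuous budgets with no limit on the number of funded agents. Section VIII lists limitations and open questions.

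## II. Related works

One line of work concerns targeting in a known network. Choosing $k$ agents to be frozen at the highest opinion is a submodular problem, so the greedy algorithm achieves the ratio $1-1/e$ [2], [3], [4]. The problem is APX-hard [4]. For objectives that count the agents above an opinion threshold, [5] uses the greedy algorithm without a guarantee. Budgeted changes of susceptibility are NP-hard and not submodular [6]. Targets with unequal messages also arise in assortment optimization under Markov chain choice, where the polynomial-time algorithms of [7], [8] achieve $1/2-\varepsilon$ for a linear objective.

A second line lets the running time depend arbitrarily on $k$ and $\varepsilon$. For general coverage problems this does not help to beat $1-1/e$, assuming Gap-ETH [9]. Badanidiyuru, Kleinberg and Lee [10] obtain $1-\varepsilon$ for set systems of bounded VC dimension. We borrow their idea of enumerating patterns on a small sample. Their theorem does not apply here, because our objective is not a coverage function and the sets of random-walk paths through given agents can have unbounded VC dimension.

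A third line concerns observation. Sentinel nodes are studied numerically in [11]. Sampling and random walks are used in [12] to estimate a fixed equilibrium and in [13] to compute price interventions. Our concern is accuracy for all interventions at once. A union bound gives $O(k\varepsilon^{-2}\log N)$ agents, and we know of no earlier bound independent of $N$ for general networks. To obtain one we use stable lotteries and committees from social choice [14], [15].

## III. Preliminaries and model

The set $\mathcal S$ of $I$ agents is divided into controlled agents $S$, stubborn agents $S_0$ and uncontrolled agents $S_1$. Let $P=[p_{ij}]$ be a stochastic matrix. When agent $i$ updates, she adopts the opinion $w_i(u_i)\in[0,1]$ with probability $\alpha_i(u_i)$. Otherwise she copies agent $j$ with probability $p_{ij}$.

Here $u_i$ is the amount spent on $i$, and $u_i=0$ outside $S$. We set $\alpha_i=1$ on $S_0$ and $\alpha_i=0$ on $S_1$. The limiting expected opinions satisfy
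$$
x_i(u)=\alpha_i(u_i)w_i(u_i)+(1-\alpha_i(u_i))\sum_jp_{ij}x_j(u). \tag{1}
$$

**Assumptions.** The matrix $Q=\operatorname{diag}(1-\alpha_i(0))P$ has spectral radius below one. For $t\in S$ and all $v$, we have $\alpha_t(0)<1$ and $\alpha_t(v)\ge\alpha_t(0)$. The functions $\alpha_t$ and $w_t$ are otherwise arbitrary.

**Optimization problem.** Each $t\in S$ has a finite menu of nonnegative spending levels that contains $0$. Let $N$ be the total size of the menus. Let $\mathcal U$ be the set of allocations from these menus with
$$
\sum_tu_t\le M,\qquad |\operatorname{supp}u|\le k .
$$
Agent $i$ takes the desired action with probability $\varphi_i(x_i)$, where $\varphi_i:[0,1]\to[0,1]$ is nondecreasing and 1-Lipschitz. A larger Lipschitz constant only rescales $\varepsilon$. The planner maximizes
$$
F(u)=\frac1I\sum_i\varphi_i(x_i(u)),\qquad u\in\mathcal U .
$$
The choice $\varphi_i(x)=x$ gives the objective of [1]. Even then, more spending can hurt, since an agent with a weak message can shield others from a stronger one.

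**Information.** The planner knows $\alpha$ and $w$, but not $P$. She enrolls a *panel* of agents, learns their $\varphi_i$, and can ask them to launch tokens, as in [1]. A token at $i$ dies with probability $\alpha_i(0)$ and otherwise moves according to $P$. Its *report* is the sequence of its visits to $S\cup S_0$. The other agents only relay tokens and report nothing.

## IV. Observing a few agents

### A. Equivalent Markov chain

A token is a Markov chain $(Y_n)$ with substochastic kernel $Q$. Let $\tau_B=\inf\{n\ge0:Y_n\in B\}$, with $\tau_B=\infty$ if the token dies first. Define
$$
G=(\mathrm{Id}-Q)^{-1},\qquad K(s,t)=\mathbb P_s(\tau_t<\infty)=\frac{G(s,t)}{G(t,t)},
$$
$$
H_B(s,y)=\mathbb P_s(\tau_B<\infty,\ Y_{\tau_B}=y).
$$

Let $\mathcal H_k$ be the set of functions $V:\mathcal S\to[-1,1]$ that satisfy $V=QV$ outside some set $T$ of at most $k$ agents. By (1), $x(u)-x(0)\in\mathcal H_k$ for every $u\in\mathcal U$.

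For such a $V$ and any $B$, the function $V-H_BV$ is bounded by $2$, vanishes on $B$, and is $Q$-harmonic outside $B\cup T$. Optional stopping at $\tau_{B\cup T}$ gives
$$
|V-H_BV|(y)\le 2\,\mathbb P_y(\tau_T<\tau_B). \tag{2}
$$

The next lemma is the stable lottery theorem for rankings [14], with token paths as voters. We include its short proof.

**Lemma 1.** Let $\lambda$ be a measure on $\mathcal S$ of total mass $|\lambda|$, and let $b\ge1$ be an integer. There is a random set $B$ with $|B|\le b$ such that, for every $T$,
$$
\mathbb E_B\sum_y\lambda(y)\,\mathbb P_y(\tau_T<\tau_B)\le |\lambda|\,|T|/b .
$$

**Proof.** By a union bound it suffices to treat singletons $T=\{t\}$. By the minimax theorem it suffices to treat a random $t$ with a known law. Let $B$ consist of $b$ further independent draws from that law. On any path, at most one of the $b+1$ draws is visited strictly before all the others. By symmetry, this draw is $t$ with probability at most $1/(b+1)$. $\Box$

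### B. A random panel

Let $J_1,\dots,J_m$ be independent uniformly random agents, and put
$$
\widehat F(u)=\frac1m\sum_{l=1}^m\varphi_{J_l}(x_{J_l}(u)),
$$
$$
\mathrm{err}=\max_{u\in\mathcal U}\big|[\widehat F(u)-\widehat F(0)]-[F(u)-F(0)]\big| .
$$
A maximizer of the restricted reward $\widehat F$ loses at most $2\,\mathrm{err}$ in $F$.

**Theorem 1.** In every network, $\mathbb E[\mathrm{err}]\le200\sqrt{k/m}$. Moreover, with probability at least $1-\zeta$,
$$
\mathrm{err}\le200\sqrt{k/m}+\sqrt{2\ln(1/\zeta)/m}.
$$

**Proof.** Fix agents $j_1,\dots,j_m$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. We claim that
$$
\mathbb E_\sigma\sup_{V\in\mathcal H_k}\Big|\frac1m\sum_l\sigma_lV(j_l)\Big|\le47\sqrt{k/m}. \tag{3}
$$
The standard symmetrization and contraction inequalities [16] each cost a factor $2$, so (3) gives the bound on the mean. Changing one $J_l$ changes $\mathrm{err}$ by at most $2/m$, so the bounded differences inequality gives the tail bound.

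To prove (3), put $b_i=k2^i$ and let $q\ge0$ be minimal with $b_q\ge m$. We construct random sets $B_q,\dots,B_0$ with $|B_i|\le b_i$, independently of $\sigma$ and $V$. Start with $B_q=\{j_1,\dots,j_m\}$ and the kernel $\Pi_q(l,y)=\mathbf 1\{y=j_l\}$. Given $B_i$ and $\Pi_i$, define for $y\in B_i$
$$
\pi_i(y)=\frac1m\sum_l\Pi_i(l,y),\qquad \lambda_i(y)=\pi_i(y)+\frac1{b_i}.
$$
If $i\ge1$, draw $B_{i-1}$ by applying Lemma 1 to $\lambda_i$ and $b_{i-1}$, and set $\Pi_{i-1}=\Pi_iH_{B_{i-1}}$. Each $\Pi_i$ is substochastic and supported on $B_i$, so $|\lambda_i|\le2$.

For $V\in\mathcal H_k$, put $V_0=V$ and $V_i=V-H_{B_{i-1}}V$ for $i\ge1$. Telescoping gives $V(j_l)=\sum_i(\Pi_iV_i)(l)$. Hence
$$
\frac1m\sum_l\sigma_lV(j_l)=\sum_{i=0}^q\mathbb E_B\sum_{y\in B_i}V_i(y)Z_i(y),
\qquad Z_i(y)=\frac1m\sum_l\sigma_l\Pi_i(l,y). \tag{4}
$$
For $i\ge1$, inequality (2) and Lemma 1 give
$$
\mathbb E_B\sum_{y\in B_i}\lambda_i(y)|V_i(y)|^{4/3}\le2^{4/3}\,2^{2-i}.
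$$
This bound also holds for $i=0$, since $|V|\le1$. By Hölder's inequality, the $i$th term of (4) is at most
$$
2^{5/2-3i/4}\Big(\mathbb E_B\sum_{y\in B_i}\frac{Z_i(y)^4}{\lambda_i(y)^3}\Big)^{1/4}
$$
in absolute value. This expression does not involve $V$.

The entries of $\Pi_i$ lie in $[0,1]$, so $\mathbb E_\sigma Z_i(y)^4\le3\pi_i(y)^2/m^2$. Since $\lambda_i\ge\max(\pi_i,1/b_i)$,
$$
\mathbb E_\sigma\sum_{y\in B_i}\frac{Z_i(y)^4}{\lambda_i(y)^3}\le\frac{3b_i^2}{m^2}.
$$
By Jensen's inequality, the left side of (3) is therefore at most
$$
2^{5/2}3^{1/4}\sqrt{k/m}\,\sum_{i\ge0}2^{-i/4}<47\sqrt{k/m}.\qquad\Box
$$

The theorem depends on the gossip dynamics. If a target could convert an arbitrary prescribed set of agents, some target could convert exactly the panel, and no such bound would hold.

For the lower bound, we let the planner choose her panel adaptively. For each member $j$ she learns the entire law of the report, which determines $x_j(u)$ for all $u$.

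**Theorem 2.** Let $\varepsilon\le1/16$ and $m\le k/(512\varepsilon^2)$. For every such planner with $m$ panel members, there is a network with $\varphi_i(x)=x$ on which her expected loss exceeds $\varepsilon$.

**Proof.** Take $k$ pairs $(a,+),(a,-)$ of controlled agents, all of whom poll one stubborn agent with opinion $0$. The menus are $\{0,1\}$, with $\alpha_t(v)=v$, $w_t=1$ and $M=k$.

Draw uniform signs $\sigma_a$ and let $\gamma=8\varepsilon$. Each remaining agent polls one fixed controlled agent. These agents are assigned independently, to $(a,\pm)$ with probability $(1\pm\gamma\sigma_a)/(2k)$. As $I\to\infty$, $F(u)$ converges in mean to the total probability of $\operatorname{supp}u$, uniformly in $u$. The optimum tends to $(1+\gamma)/2$.

The planner sees at most $m$ independent assignments. Flipping $\sigma_a$ changes the law of one assignment by a relative entropy of
$$
\frac\gamma k\ln\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}k .
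$$
Pinsker's inequality gives $\mathbb E[\sigma_a(u_{a,+}-u_{a,-})]\le\sqrt{2m\gamma^2/k}\le1/2$. Her expected reward is thus at most $1/2+\gamma/4+o(1)$. Her loss, averaged over the networks, is at least $2\varepsilon-o(1)$. $\Box$

### C. A chosen set of agents

**Proposition 1.** For every network and integer $b\ge1$, there is a set $B$ with $|B|\le b$ such that
$$
\frac1I\sum_j|V-H_BV|(j)\le\frac{64k}b\qquad\text{for all $k$ and all }V\in\mathcal H_k .
$$
Thus the opinions on $B$ determine $x(u)$ up to this mean error. For $k\le b$, the order $k/b$ cannot be improved.

**Proof.** We use [15, Theorem 1]. For voters with monotone preferences over subsets, it gives a set $B$ of size at most $b$ such that, for each $T$, at most a fraction $32|T|/b$ of the voters strictly prefer $T$ to $B$.

Take as voters the possible orders of first visits of a token launched uniformly. A voter prefers the set she hits earlier. There are finitely many orders and finitely many sets $B$, so real voter weights are covered by rational approximation. Inequality (2) now gives the bound.

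For the last statement, take $2b$ self-polling agents with $\alpha_i=1/2$, $w_i(v)=v$ and menus $\{0,1\}$. Funding $k$ unobserved agents changes no observed opinion and moves the mean by $k/(2b)$. $\Box$

## V. Learning scheme

We describe the scheme for launch distributions $\mu_1,\dots,\mu_m$ and the objective
$$
\Phi(u)=\frac1m\sum_l\psi_l\big(\mu_lx(u)\big),
$$
where each $\psi_l$ is nondecreasing and 1-Lipschitz. The restricted reward $\widehat F$ is the case where $\mu_l$ is the point mass at $J_l$.

Put $h_l(t)=\mathbb P_{\mu_l}(\tau_t<\infty)$ and $h=\frac1m\sum_lh_l$. Let $\eta\in(0,1]$ be a known upper bound on all $h_l(t)$ with $t\in S$. One may always take $\eta=1$. For $\varepsilon\in(0,1)$, set
$$
\delta=\frac1{\lceil20k^2/\varepsilon\rceil},\qquad D=\big\lceil8k\ln(8k)(3/\delta^2)^{k^2+2}\big\rceil,
$$
$$
L=64(k^2+1)D^k,\qquad b=\lceil4kL\ln(16k)\rceil .
$$

### A. Estimates

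Estimate every $h_l(t)$ to within $\delta\eta$. Call $t\in S$ *heavy* if the resulting estimate of $h(t)$ is at least $2\delta\eta$, and *light* otherwise. Then $h(t)\ge\delta\eta$ for heavy agents and $h(t)\le3\delta\eta$ for light agents.

For $t\in S$ and a spending level $v$, let $e_t$ be the unit vector at $t$ and $n_t$ the number of visits of a token to $t$. Define
$$
\beta_t(v)=\frac{\alpha_t(v)-\alpha_t(0)}{1-\alpha_t(0)},\qquad
r_t(v)=x_t(ve_t)-x_t(0),\qquad
\rho_t(v)=1-\mathbb E_t\big[(1-\beta_t(v))^{n_t}\big].
$$

Every quantity we estimate is the mean of a bounded function of a report. For $x(u)$, stop the token with probability $\beta_t(u_t)$ at each visit to $t$, and record $w_i(u_i)$ at the agent $i$ where it ends. The planner does this on paper, without spending anything.

A token started at a heavy agent $s$ is obtained by launching from $\bar\mu=\frac1m\sum_l\mu_l$ and keeping the part from the first visit to $s$ onward. This succeeds with probability at least $\delta\eta$. Each estimate uses fresh tokens, is clipped to its known range, and is written with a hat.

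### B. Clustering

The input is a set $U$ of $n\ge8kb$ heavy agents. The aim is to form small clusters such that the interaction between different clusters has a short description.

1. Let $B$ consist of $b$ independent uniform draws from $U$.

2. For $s\in U$ and $y\in B$, estimate $H_B(s,y)$ and $K(y,s)$ to within $\delta/(4b)$, and round down to multiples of $\delta/(4b)$. The resulting list is the *type* of $s$. There are at most $\Theta=(1+4b/\delta)^{2b}$ types. Let $\kappa(s,t)$ be the sum $\sum_{y\in B}H_B(s,y)K(y,t)$ computed from the rounded values. It depends only on the types of $s$ and $t$.

3. Estimate $K$ on $U\times U$ to within $\delta$. Form a graph on $U\setminus B$ by joining distinct $s,t$ if $\widehat K-\kappa>3\delta$ at $(s,t)$ or at $(t,s)$.

4. Launch $\nu=\lceil\ln(8k)/(\delta\eta)\rceil$ fresh tokens from $\bar\mu$, one after another. An *excursion* is a maximal time interval during which a token is alive and outside $B$. Assign each visited agent of $U\setminus B$ to the first excursion that visits it. The agents assigned to one excursion form a *part*.

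5. Discard the parts with more than $n/(2kL)$ agents. Keep each other part independently with probability $1/D$.

6. Draw $R$ uniformly from $\{0,\dots,k^2\}$. The *label* of an agent in a kept part is the set of kept parts within graph distance $R$ of it. The agent *survives* if its label has at most $k$ elements and no kept part is at distance exactly $R+1$. A *cluster* consists of all survivors with a given label.

Steps 5 and 6 adapt random separation [17] and random-radius partitions [18].

### C. Search

An instance has at most $k$ *slots*. Each slot $a$ has a set $C_a$ of heavy candidates, each with a cost, and these sets are disjoint. Each ordered pair of distinct slots has a threshold $\theta_{aa'}$.

A choice of $t_a\in C_a$ for every slot is *exact* if $K(t_a,t_{a'})\le\theta_{aa'}$ for all $a\ne a'$. It is *relaxed* if these inequalities hold with $\theta_{aa'}+8\delta$.

Let $U=\bigcup_aC_a$ and $n=|U|$. If some $C_a$ is empty, return nothing. If there is one slot, return its cheapest candidate. If $n<8kb$, enumerate the choices and return the cheapest one with $\widehat K(t_a,t_{a'})\le\theta_{aa'}+\delta$ for all pairs, using estimates of accuracy $\delta$.

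Otherwise repeat the following round $L$ times, and return the cheapest choice found.

1. Cluster $U$. For each cluster $X$, call the search on the sets $C_a\cap X$.

2. Color each cluster red or blue, independently and uniformly.

3. Enumerate all divisions of the slots into a nonempty red group and a nonempty blue group, and all assignments of types to slots. Retain those for which the types give $\kappa\le\theta_{aa'}+4\delta$ whenever $a,a'$ are in different groups.

4. For each retained possibility, restrict each $C_a$ to agents of the assigned type lying in clusters of the assigned color. Call the search on the two groups separately. If both calls return a choice, join the two choices.

### D. The complete scheme

Estimate $r_t(v)$ and $\rho_t(v)$ to within $\delta$ for all heavy $t$ and all levels $v$. Start a list containing the allocation $0$. For each $j\le k$, repeat the following steps $\lceil2k^k\ln(2/\zeta)\rceil$ times.

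1. Assign each heavy agent independently and uniformly to one of $j$ slots, as in color coding [19].

2. Enumerate all values
$$
\bar h_{la}\in\delta\eta\mathbb Z\cap[0,\eta],\qquad \bar r_a\in\delta\mathbb Z\cap[-1,1],\qquad \bar\rho_a,\theta_{aa'}\in\delta\mathbb Z\cap[0,1].
$$

3. For each such guess, let $C_a$ contain the agents $t$ of slot $a$ that satisfy $\widehat h_l(t)\ge\bar h_{la}$ for all $l$ and have a level $v>0$ with $\widehat r_t(v)\ge\bar r_a$ and $\widehat\rho_t(v)\le\bar\rho_a$. The cost of $t$ is the least such $v$.

4. Run the search. If it returns a choice of cost at most $M$, form the allocation that pays each chosen agent its cost. Add all *restrictions* of this allocation to the list, that is, all allocations obtained by setting a subset of its coordinates to zero.

Finally, estimate $\mu_lx(u)$ to within $\delta\eta$ for every $l$ and every listed $u$. Output the allocation with the largest estimated value of $\Phi$.

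## VI. Convergence analysis

We analyze an idealized run, in which any estimate that misses its tolerance is replaced by the true value. The proof of Theorem 3 shows that the real run agrees with it with high probability.

The first lemma shows that pairwise hitting probabilities control the joint effect of the funded agents. It is a form of the classical description of an optimal stopping value as a least superharmonic majorant. Let $u$ have support $T$, and abbreviate $r_t=r_t(u_t)$ and $\rho_t=\rho_t(u_t)$. Say that $c\in\mathbb R_+^T$ *covers* $u$ if
$$
c_t+\rho_t\sum_{s\in T\setminus\{t\}}K(t,s)c_s\ge r_t\qquad(t\in T).
$$
Write $Kc=\sum_{t\in T}c_tK(\cdot,t)$.

**Lemma 2.** (a) If $c$ covers $u$, then $x(u)-x(0)\le Kc$.

(b) There are a restriction $u'$ of $u$ and a vector $c\in[0,1]^T$ covering $u$ such that $x(u')-x(0)=Kc$.

**Proof.** Write $\beta_t=\beta_t(u_t)$ and
$$
A_t=\alpha_t(u_t)w_t(u_t)+(1-\alpha_t(u_t))(Px(0))_t-x_t(0).
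$$
Define $(\mathcal T_uV)_t=A_t+(1-\beta_t)(QV)_t$ on $T$, and $\mathcal T_uV=QV$ elsewhere. This map is monotone. By (1), its iterates converge to $x(u)-x(0)$ from any starting point.

The function $Kc-QKc$ equals $c_t/G(t,t)$ at $t\in T$ and vanishes elsewhere. With $d_t=\beta_t+(1-\beta_t)/G(t,t)>0$, it follows that
$$
(Kc-\mathcal T_uKc)_t=d_tc_t+\beta_t\sum_{s\in T\setminus\{t\}}K(t,s)c_s-A_t . \tag{5}
$$
Applying (5) to the allocation $u_te_t$ shows that $r_t=A_t/d_t$. Under $\mathbb P_t$, the variable $n_t$ is geometric with mean $G(t,t)$, which gives $\rho_t=\beta_t/d_t$. Hence a vector $c\ge0$ covers $u$ exactly when $Kc\ge\mathcal T_uKc$. Iterating this inequality proves (a).

For (b), choose the restriction $u'$ that maximizes the sum of the coordinates of $V=x(u')-x(0)$. Suppose that $(QV)_t>V_t$ or $(\mathcal T_uV)_t>V_t$ for some $t\in T$. Switching $t$ off or on gives a restriction $u''$ with $\mathcal T_{u''}V\ge V$, strictly at $t$. Iterating $\mathcal T_{u''}$ contradicts the choice of $u'$.

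Thus $V\ge QV$ and $V\ge\mathcal T_uV$. Put $c_t=G(t,t)(V-QV)_t\ge0$. Then $V=Kc$, the vector $c$ covers $u$, and $c_t\le V_t\le1$. $\Box$

Next fix sets $B\subseteq U$ of heavy agents. For $s,t\in U\setminus B$, define
$$
\Delta(s,t)=K(s,t)-\sum_{y\in B}H_B(s,y)K(y,t).
$$
This is the probability that a token from $s$ visits $t$ and that its last visit to $t$ precedes $\tau_B$. In particular, $\Delta\ge0$.

For $X\subseteq U\setminus B$, let $\operatorname{cap}(X)$ be the expected number of excursions that visit $X$, for one token launched from $\bar\mu$. This set function is monotone and subadditive, and $\operatorname{cap}(s)\ge h(s)\ge\delta\eta$. Call $s$ and $t$ *close* if $\Delta(s,t)>\delta$ or $\Delta(t,s)>\delta$.

An agent may be close to very many others. The next lemma shows that few excursions are needed to account for all of them.

**Lemma 3.** (a) If $s$ and $t$ are close, then $\operatorname{cap}(s),\operatorname{cap}(t)\le\eta/\delta$.

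(b) Adding to $X$ all agents close to a member of $X$ multiplies $\operatorname{cap}(X)$ by at most $3/\delta^2$.

**Proof.** Let $K_B(s,t)=\mathbb P_s(\tau_t<\tau_B)$. The strong Markov property gives $\Delta(s,t)=K_B(s,t)\Delta(t,t)$. If $t$ is visited, exactly one excursion contains the last visit. Applying the strong Markov property at the first visit to $s$, or to $t$, in each excursion yields
$$
\operatorname{cap}(s)\Delta(s,t)\le h(t),\qquad \operatorname{cap}(t)\Delta(t,t)=h(t). \tag{6}
$$
Since $\Delta(t,t)\ge\Delta(s,t)$ and $h(t)\le\eta$, this proves (a).

For (b), let $X^-$ be the set of $s$ with $\Delta(s,t)>\delta$ for some $t\in X$. Let $X^+$ be the set of $t$ with $\Delta(s,t)>\delta$ for some $s\in X$. An excursion that reaches $X^-$ goes on to visit $X$ with probability at least $\delta$. Therefore $\operatorname{cap}(X^-)\le\operatorname{cap}(X)/\delta$.

For $X^+$ we use a last-exit decomposition. Call a visit *marked* if its excursion has visited $X$ at or before that time. Let $g(t)$ and $g^*(t)$ be the expected numbers of visits and of marked visits to $t$. Let $G_B(t,t)$ be the expected number of visits to $t$ before $\tau_B$, starting from $t$. For $t\in X^+$, choose $s\in X$ with $\Delta(s,t)>\delta$. Then
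$$
g(t)=\operatorname{cap}(t)G_B(t,t),\qquad g^*(t)\ge\operatorname{cap}(s)K_B(s,t)G_B(t,t).
$$
By (6),
$$
\frac{g^*(t)}{g(t)}\ge\frac{\operatorname{cap}(s)\Delta(s,t)}{h(t)}\ge\delta^2 .
$$

Let $\omega(t)$ be the probability that a token at $t$ makes no further visit to $X^+$ before $\tau_B$. Count each excursion that visits $X^+$ at its last such visit. Whether a visit is marked depends only on the past, so
$$
\operatorname{cap}(X)\ge\sum_{t\in X^+}g^*(t)\omega(t)\ge\delta^2\sum_{t\in X^+}g(t)\omega(t)=\delta^2\operatorname{cap}(X^+).
$$
Subadditivity completes the proof. $\Box$

**Lemma 4.** The clustering has the following properties.

(a) Every cluster has at most $n/(2L)$ agents.

(b) If $s,t$ lie in different clusters, then $|K(s,t)-\kappa(s,t)|\le4\delta$.

(c) For any fixed $T\subseteq U$ with $|T|\le k$, all agents of $T$ survive with probability at least $8/L$.

**Proof.** (a) A cluster is contained in the union of the at most $k$ parts in its label.

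(b) Suppose that two survivors are adjacent. A kept part within distance $R$ of one is within distance $R+1$ of the other, and hence within distance $R$. So their labels agree. Agents in different clusters are therefore not adjacent, which gives $K-\kappa\le4\delta$. By step 2, $\kappa$ is within $\delta$ of $K-\Delta$, which gives $K-\kappa\ge-\delta$.

(c) Adjacent agents are close, since $\widehat K-\kappa>3\delta$ implies $\Delta>\delta$. Each of the following four events has probability at most $1/8$.

*The set $T$ meets $B$.* The probability is at most $kb/n\le1/8$.

*Some agent of $T$ is never visited in step 4.* The probability is at most $k(1-\delta\eta)^\nu\le1/8$.

*Some agent $t\in T$ lies in a part with more than $n/(2kL)$ agents.* List the visited agents of $U$ in order of first visit. This list is independent of $B$, and every part is a block of consecutive entries that avoids $B$. Thus the block of $\lceil n/(4kL)\rceil$ entries starting at $t$, or the one ending at $t$, exists and avoids $B$. Summing over $t$, the probability is at most $2ke^{-b/(4kL)}\le1/8$.

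*More than $D$ parts lie within distance $k^2+1$ of $T\setminus B$.* Condition on $B$ and the graph, which are independent of the tokens of step 4. The ball around an isolated agent meets at most one part. By Lemma 3, the ball of radius $k^2+1$ around any other agent has capacity at most $(3/\delta^2)^{k^2+1}\eta/\delta$. Since $\nu\le2\ln(8k)/(\delta\eta)$, the expected number of parts in question is at most $D/8$. Markov's inequality gives the bound.

With probability at least $1/2$, none of these events occurs. Condition on such an outcome of steps 1–4. With probability at least
$$
D^{-k}(1-1/D)^D\ge D^{-k}/4,
$$
the kept parts within distance $k^2+1$ of $T$ are exactly the parts that meet $T$. There are at most $k$ such parts, so their distances from agents of $T$ take at most $k^2$ values. With probability at least $1/(k^2+1)$, the number $R+1$ is none of these values, and then all of $T$ survives. The product of the three probabilities is $8/L$. $\Box$

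**Lemma 5.** Every choice returned by the search is relaxed. If an exact choice exists, then with probability at least $1/2$ the search returns a choice of no greater cost. The search makes at most $f_0(k,\varepsilon)n^2$ calls.

**Proof.** We use induction on the number of slots and then on $n$. The base cases are immediate. When two choices are joined, agents from different groups lie in different clusters. Lemma 4(b) gives $K\le\kappa+4\delta\le\theta+8\delta$ for these pairs, so the joined choice is relaxed.

Fix an exact choice. In each round, all its agents survive with probability at least $8/L$. Suppose they do. If they lie in one cluster, the call on that cluster succeeds with probability at least $1/2$.

Otherwise they receive both colors with probability at least $1/2$. Their actual colors and types are then retained, because $\kappa\le K+4\delta\le\theta+4\delta$. The two halves of the exact choice are exact for the two subproblems, so both calls succeed with probability at least $1/4$.

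Each round therefore succeeds with probability at least $1/L$. At least one of the $L$ rounds succeeds with probability at least $1-1/e>1/2$.

For the count, set $z_1=1$ and $z_j=2+2^{k+2}L\Theta^kz_{j-1}$. We show that an instance with at most $j$ slots makes at most $z_jn^2$ calls. The clusters are disjoint, so Lemma 4(a) gives $\sum_X|X|^2\le n^2/(2L)$. The number of calls is thus at most
$$
1+L\Big(\frac{z_jn^2}{2L}+2^{k+1}\Theta^kz_{j-1}n^2\Big)\le z_jn^2 .
$$
Take $f_0=z_k$. $\Box$

**Theorem 3.** The complete scheme outputs an allocation $u\in\mathcal U$. With probability at least $1-\zeta$,
$$
\Phi(u)\ge\max_{\mathcal U}\Phi-\varepsilon\eta .
$$
The number of tokens is at most
$$
(2k/\varepsilon)^{O(km)}\cdot\exp\exp\big(O(k^3\log(2k/\varepsilon))\big)\cdot\operatorname{poly}\big(N/\eta,\log(2/\zeta)\big), \tag{7}
$$
where the degree of the polynomial is an absolute constant. The same bound holds for the number of operations, apart from one pass over each report.

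**Proof.** Every listed allocation belongs to $\mathcal U$. Let $u^*$ be optimal, and let $t_1,\dots,t_j$ be the heavy agents in its support. Write $r_a,\rho_a$ for their parameters at the levels $u^*_{t_a}$.

Suppose $j\ge1$. In one repetition, each $t_a$ is assigned to slot $a$ with joint probability at least $k^{-k}$. Consider the guess obtained by rounding $\widehat h_l(t_a)$ and $\widehat r_a$ down, and rounding $\widehat\rho_a$ and $K(t_a,t_{a'})$ up. For this guess, $(t_a)$ is an exact choice of cost at most $M$.

By Lemma 5, with probability at least $1-\zeta/2$, some repetition returns for this guess a relaxed choice $(t'_a)$ of cost at most $M$. Its parameters satisfy
$$
h_l(t_a')\ge h_l(t_a)-3\delta\eta,\qquad r'_a\ge r_a-3\delta,\qquad\rho'_a\le\rho_a+3\delta,
$$
$$
K(t'_a,t'_{a'})\le K(t_a,t_{a'})+9\delta .
$$
Lemma 2(b) gives a listed restriction $u'$ and a vector $c'\in[0,1]^j$ that covers the returned allocation, with $x(u')-x(0)=\sum_ac'_aK(\cdot,t'_a)$. If $j=0$, take $u'=0$.

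Define $c$ on the support of $u^*$ by $c_{t_a}=c'_a+12k\delta$, and by $c_t=1$ at light agents. This vector covers $u^*$. At a light agent, this holds because $r_t\le1$. At $t_a$, the left side of the covering inequality is at least
$$
c'_a+12k\delta+\sum_{a'\ne a}\big(\rho'_aK(t'_a,t'_{a'})-12\delta\big)c'_{a'}\ge r'_a+12\delta\ge r_a .
$$
Lemma 2(a) now gives, for every $l$,
$$
\mu_lx(u^*)\le\mu_lx(u')+3k\delta\eta+12k^2\delta\eta+\sum_{\text{light }t\in\operatorname{supp}u^*}h_l(t).
$$
The last sum averages to at most $3k\delta\eta$ over $l$. The $\psi_l$ are nondecreasing and 1-Lipschitz, so $\Phi(u^*)\le\Phi(u')+18k^2\delta\eta$. The final selection loses at most $2\delta\eta$ more. The total loss is at most $20k^2\delta\eta\le\varepsilon\eta$.

It remains to count resources. There are $(2k/\varepsilon)^{O(km+k^2)}$ guesses. The numbers $L$ and $b$ are $\exp(O(k^3\log(2k/\varepsilon)))$, so $\Theta$ and $f_0$ are bounded by the second factor of (7). Lemma 5 then gives a deterministic bound of the form (7) on the numbers of estimates and of other operations.

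Divide the failure probability $\zeta/2$ equally among the estimates. By Hoeffding's inequality, each needs a number of tokens polynomial in $b/(\delta\eta)$ and in the logarithm of its inverse failure probability. This preserves (7). The real run equals the idealized run with probability at least $1-\zeta/2$. $\Box$

Combining the two parts of the paper gives the main result.

**Theorem 4.** There is an absolute constant $C$ with the following property. Draw a uniform panel of
$$
m=\big\lceil C(k+\ln(2/\zeta))/\varepsilon^2\big\rceil
$$
agents. Without knowing $P$, and using only tokens launched by the panel, the planner can compute $u\in\mathcal U$ such that
$$
F(u)\ge\max_{\mathcal U}F-\varepsilon
$$
with probability at least $1-\zeta$. She uses $f(k,\varepsilon,\zeta)N^{O(1)}$ tokens and operations, apart from reading the reports. These bounds do not depend on $I$ or $P$.

**Proof.** By Theorem 1, $\mathrm{err}\le\varepsilon/4$ with probability at least $1-\zeta/2$. Apply Theorem 3 to $\widehat F$ with $\eta=1$, accuracy $\varepsilon/2$ and failure probability $\zeta/2$. The loss in $F$ is at most $2\,\mathrm{err}+\varepsilon/2\le\varepsilon$. Since $m$ does not depend on $N$, the first factor of (7) is absorbed into $f$. $\Box$

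For the classical placement problem of [2], [3], [4], the error can be made relative.

**Corollary 1.** Suppose that $P$ is known and $\varphi_i(x)=x$. Suppose the planner may freeze at most $k$ agents at opinion $1$, at arbitrary positive prices and within budget $M$. A $(1-\varepsilon)$-approximation can then be found, with probability at least $2/3$, in $f(k,\varepsilon)I^{O(1)}$ operations.

**Proof.** Remove the unaffordable agents from $S$; if none remain, there is nothing to choose. Use one launch distribution, the uniform one, and set $\eta=\max_{t\in S}h(t)\ge1/I$. Freezing $t$ gives reward at least $h(t)$, so the optimum is at least $\eta$. Theorem 3 therefore gives the required ratio.

No long token paths need to be generated. Every estimated quantity is obtained by solving linear systems. In step 4 of the clustering, sample directly the next visit to $B$ or to an unvisited agent of $U\setminus B$. After a visit to $B$, start a new part and sample the next unvisited agent of $U\setminus B$. Each token requires $O(n)$ hitting distributions. $\Box$

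## VII. A more general model

In [1] the budget is continuous and may be spread over all controlled agents. For smooth responses, this case reduces to the one above.

Suppose that $\alpha_t$ and $\alpha_tw_t$ are twice continuously differentiable on $[0,M]$, with first and second derivatives bounded by $\Lambda\ge1$. This includes the responses $\alpha_t(v)=v/(v+0.1)$ with constant $w_t$ that are simulated in [1]. Let $\Gamma$ be a known bound on $G(t,t)$ for $t\in S$. It bounds repeated visits to one agent, not the lifetime of a token.

**Proposition 2.** Let $k=\lceil(6\Lambda\Gamma M/\varepsilon)^2\rceil$. For every $u\ge0$ with $\sum_tu_t\le M$, there is a feasible $u'$ with coordinates in $(M/k)\mathbb Z$ such that $F(u')\ge F(u)-\varepsilon$.

**Proof.** Let $G_u=(\mathrm{Id}-\operatorname{diag}(1-\alpha_i(u_i))P)^{-1}$. For $t\in S$ we have $0\le G_u(j,t)\le G(j,t)\le\Gamma$. Differentiation gives
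$$
\partial_tx=G_u(\cdot,t)\big[(\alpha_tw_t)'-\alpha_t'(Px)_t\big],\qquad
\partial_sG_u(j,t)=-G_u(j,s)\,\alpha_s'\,(PG_u)(s,t).
$$
Hence $|\partial_tx_j|\le2\Lambda\Gamma$ and $|\partial_s\partial_tx_j|\le6\Lambda^2\Gamma^2$.

We use Maurey's sampling argument. Let $\xi_1,\dots,\xi_k$ be independent vectors, equal to $Me_t$ with probability $u_t/M$ and to $0$ with the remaining probability. Put
$$
u^{(i)}=(1-i/k)u+(\xi_1+\dots+\xi_i)/k .
$$
All these allocations respect the budget. Each increment has conditional mean zero and $\ell^1$ norm at most $2M/k$.

Expand $x_j$ along each increment. The first-order terms are martingale differences bounded by $4\Lambda\Gamma M/k$. Each remainder is at most $12(\Lambda\Gamma M/k)^2$. Thus
$$
\mathbb E|x_j(u^{(k)})-x_j(u)|\le\frac{4\Lambda\Gamma M}{\sqrt k}+\frac{12(\Lambda\Gamma M)^2}k\le\varepsilon .
$$
It follows that $\mathbb EF(u^{(k)})\ge F(u)-\varepsilon$, so some realization of $u^{(k)}$ has the required property. $\Box$

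Such a $u'$ funds at most $k$ agents. Theorem 4, with menus $\{0,M/k,\dots,M\}$, therefore comes within $2\varepsilon$ of the global optimum of the continuous non-convex problem. For fixed $\Lambda,\Gamma,M,\varepsilon,\zeta$, the panel has bounded size and the computation is polynomial in $|S|$, with an absolute exponent.

## VIII. Further directions

*Smaller constants.* The function in (7) is doubly exponential, so the scheme establishes tractability but is not a practical method. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the hardness result of [4] rules out polynomial dependence on $k$ in Corollary 1 for small fixed $\varepsilon$. A singly exponential bound may be possible. Theorem 1 does not depend on our scheme and justifies any method that optimizes the restricted reward.

*Other objectives and controls.* The proof of Theorem 1 covers non-monotone Lipschitz objectives. It also covers any change to the update rules of $k$ agents that keeps opinions in $[0,1]$, including rewiring. The learning scheme needs nondecreasing $\varphi_i$ and $\alpha_t(v)\ge\alpha_t(0)$. We do not know whether these two conditions can be removed.

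*Relative error.* The guarantee of Theorem 4 is additive. It is informative when the funded agents can move a fraction $\varepsilon$ of the population. Theorem 3 gives a finer scale for linear rewards. It remains open how far relative guarantees extend to unequal messages and nonlinear rewards.

## References

[1] V. S. Borkar and A. Reiffers-Masson, "Opinion shaping in social networks using reinforcement learning," arXiv:1910.08802, 2019.

[2] V. S. Borkar, A. Karnik, J. Nair and S. Nalli, "Manufacturing consent," *IEEE Transactions on Automatic Control*, 2015.

[3] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi and A. Scaglione, "Binary opinion dynamics with stubborn agents," *ACM Transactions on Economics and Computation*, 2013.

[4] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha and B. Osting, "Targeting influence in a harmonic opinion model," arXiv:2407.00213, 2024.

[5] D. S. Hunter and T. Zaman, "Optimizing opinions with stubborn agents," arXiv:1806.11253, 2018.

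[6] R. Abebe, J. Kleinberg, D. Parkes and C. E. Tsourakakis, "Opinion dynamics with varying susceptibility to persuasion," *KDD*, 2018.

[7] A. Désir, V. Goyal, D. Segev and C. Ye, "Constrained assortment optimization under the Markov chain–based choice model," *Management Science*, 2020.

[8] R. Udwani, "Submodular order functions and assortment optimization," arXiv:2107.02743, 2021.

[9] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee and J. Li, "Tight FPT approximations for k-median and k-means," *ICALP*, 2019.

[10] A. Badanidiyuru, R. Kleinberg and H. Lee, "Approximating low-dimensional coverage problems," *SoCG*, 2012.

[11] N. G. MacLaren, B. Barzel and N. Masuda, "Observing network dynamics through sentinel nodes," arXiv:2408.00045, 2024.

[12] S. Neumann, Y. Dong and P. Peng, "Sublinear-time opinion estimation in the Friedkin–Johnsen model," arXiv:2404.16464, 2024.

[13] C. Zhang, R. Parasnis and S. Amin, "Network intervention by polling strategic agents," arXiv:2610.08347, 2026.

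[14] Y. Cheng, Z. Jiang, K. Munagala and K. Wang, "Group fairness in committee selection," *EC*, 2019.

[15] Z. Jiang, K. Munagala and K. Wang, "Approximately stable committee selection," *STOC*, 2020; arXiv:1910.14008.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] L. Cai, S. M. Chan and S. O. Chan, "Random separation: a new method for solving fixed-cardinality optimization problems," *IWPEC*, 2006.

[18] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, 1993.

[19] N. Alon, R. Yuster and U. Zwick, "Color-coding," *Journal of the ACM*, 1995.
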